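# Tight Bounds on the Inefficiency of Degree Based Equilibria in the SIS Curing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hota and Sundaram introduced a game in which the nodes of each degree jointly choose a curing rate against an SIS epidemic, under the degree-based mean-field approximation. They proved existence results for its equilibria and left their efficiency open. We determine how efficient the best equilibrium is guaranteed to be when all nodes have the same per-unit curing cost. Consider the worst case over degree distributions with maximum degree $D$ and over costs at which an equilibrium exists. The price of stability is $(2/9+o(1))D^{2/3}$ when probabilities are perceived correctly. It is $\Theta(D^{(1+\rho)/(1+2\rho)})$ for sufficiently regular weighting functions that behave like $x^\rho$ near zero, where $0<\rho\le1$. It is $D\exp(-(2^\alpha-1+o(1))(\ln D)^\alpha)$ for the Prelec function with parameter $\alpha\in(0,1)$. Under correct perception, it is unbounded even on networks that are arbitrarily close to degree-regular.

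## 1. Introduction

When protection against an epidemic is decentralized, each decision-maker ignores the benefit that her effort brings to others. Knowing that an equilibrium exists therefore says little about how well the network is protected. The *price of anarchy* compares the social cost of the worst equilibrium with the optimum. The *price of stability* (Anshelevich et al., 2008) does the same for the best equilibrium, so it limits the efficiency that any existence theorem can promise.

Hota and Sundaram (2018) studied the choice of curing rates against Susceptible-Infected-Susceptible (SIS) epidemics under the degree-based mean-field (DBMF) approximation. In their degree based equilibrium (DBE), all nodes of one degree act as a single player. They showed that a DBE always exists for *true expectation minimizers*, who perceive probabilities correctly, and that it exists under prospect-theoretic probability weighting when curing is expensive enough. They also solved the degree-regular case, and posed the price of anarchy and the equilibrium social costs as open problems.

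Earlier efficiency results concern other games. The closest is due to Omic et al. (2009), who showed that the price of anarchy can be very large when individual nodes choose curing rates under the N-intertwined approximation. Bounds for binary protection decisions appear in (Saha et al., 2014; Trajanovski et al., 2015; Hota and Sundaram, 2019; DiCicco et al., 2023), and bounds for investments in links appear in (Bouveret and Mandel, 2020). We know of no earlier efficiency bound for the DBE.

In this paper, we ask how far the existence of a DBE can be strengthened to the existence of an efficient one. We assume a common per-unit curing cost. For true expectation minimizers and maximum degree $D$, the best possible guarantee is a factor $(2/9+o(1))D^{2/3}$ (Corollary 1). The degree-regular case, where the DBE is optimal, turns out to be singular: the loss is unbounded on arbitrarily small perturbations of regular networks. On those same networks, nodes that act individually lose less than a factor $4$.

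The standard weighting functions make the worst case larger. For regular weighting functions of order $x^\rho$ near zero, we find the order of the price of anarchy for small costs (Theorem 2). We also find the worst-case price of stability in terms of the number and the spread of the degrees (Theorem 3). For Prelec functions, the worst-case price of stability is $D^{1-o(1)}$, and we identify the correction term (Theorem 4).

The cost functions under weighting are not convex, and we do not compute the equilibria. We instead examine the largest curing cost at which a disease-free DBE survives. A scaling argument yields an inequality that *every* DBE must satisfy at that cost.

## 2. Preliminaries

We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, and $f\asymp g$ if also $g\lesssim f$. Unless stated otherwise, constants depend only on the weighting function.

### 2.1 Probability weighting functions

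A true probability $x$ is perceived as $w(x)$. We assume the following throughout.

**Assumption 1.** The function $w:[0,1]\to[0,1]$ is continuous, with $w(0)=0$ and $w(1)=1$. It is continuously differentiable on $(0,1)$ with $\inf w'>0$. Moreover, $xw'(x)$ is nondecreasing near $0$, and $w$ is convex near $1$.

We set $w(x)=1$ for $x>1$. We say that $w$ has *index* $\rho\in(0,1]$ if $x^{1-\rho}w'(x)$ has a finite positive limit as $x\to0$. True expectation minimizers have $w(x)=x$, which has index $1$. The functions of Tversky and Kahneman (1992) and Gonzalez and Wu (1999) with exponent $\rho<1$ have index $\rho$, in the parameter range where $w'>0$.

For $s\in(0,1]$, define
$$\omega(s):=\inf_{0<x<1}w'(x)\max\{x,s\}.$$
This function is positive and nondecreasing, and $\omega(s)/s$ is nonincreasing. Hence $\omega$ is continuous. Since $w'\ge\omega(s)/s$ on $(0,s)$,
$$w(hs)\ge h\,\omega(s),\qquad h\in[0,1].\tag{1}$$
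If $w(x)=x$, then $\omega(s)=s$. If $w$ has index $\rho$, then $w'(x)\gtrsim x^{\rho-1}$ on $(0,1)$ and $w(x)\lesssim x^\rho$ on $[0,\infty)$, so
$$\omega(s)\asymp w(s)\asymp s^\rho.\tag{2}$$

The function of Prelec (1998), $w(x)=\exp(-(\ln(1/x))^\alpha)$ with $\alpha\in(0,1)$, satisfies Assumption 1 but has no index. Its derivative decreases on $(0,1/e]$, and $xw'(x)=\alpha(\ln(1/x))^{\alpha-1}w(x)$ increases on $(0,1)$. Thus $\omega(s)=sw'(s)$ for $s\le1/e$, and for all $s\in(0,1]$,
$$\frac{w(s)}{1+\ln(1/s)}\lesssim\omega(s)\le w(s).\tag{3}$$

### 2.2 The curing game under the DBMF approximation

Let $P$ be a degree distribution whose support $\mathcal D$ consists of $n$ positive integers. Let $\underline d$, $\bar d$ and $\mu$ be the smallest, largest and mean degrees, and let $\kappa:=\bar d/\underline d$. A random neighbor has degree $k$ with probability $q_k:=kP(k)/\mu$. Any positive probability vector $q$ arises in this way, by taking $P(k)\propto q_k/k$.

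The nodes of degree $k$ form *class* $k$. They choose a curing rate $\delta_k\ge0$ at per-unit cost $c>0$. We use the variables
$$u_k:=\delta_k/k,\qquad a_k:=ck.$$
Let $R(u):=\sum_kq_k/u_k\in(0,\infty]$. The steady-state probability $v$ that a neighbor is infected is $0$ if $R(u)\le1$. Otherwise it is the unique positive root of
$$\sum_k\frac{q_k}{u_k+v}=1.\tag{4}$$
Class $k$ has infection probability $x_k:=v/(u_k+v)$ and cost
$$J_k(u):=w(x_k)+a_ku_k.$$
These quantities are continuous in $u$, and $v=\sum_kq_kx_k\le1$.

A *DBE* is a profile at which no class $k$ can lower $J_k$ by changing $u_k$. Choosing $u_k=0$ costs $1$, so every best response has $J_k\le1$. In particular, imposing $\delta_k\le1/c$ does not change the equilibria.

We use two results of Hota and Sundaram (2018). First, $x_k$ is convex in $u_k$ on the range where $R(u)>1$ (their Lemma 2). Second, a DBE exists for every $c$ when $w(x)=x$ (their Proposition 1).

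**Remark 1.** That paper defines $q_k$ with denominator $\mu-1$, but uses $\sum_kq_k=1$ in its Proposition 2 and Section 3.3. We adopt the standard normalization. The two quoted results do not depend on this choice or on the value of $\underline d$.

We call $u$ *endemic* if $R(u)>1$ and *critical* if $R(u)=1$. Every DBE is of one of these types, because when $R(u)<1$ any class can cut its rate slightly and remain uninfected. For both types, define
$$y_k:=\frac1{u_k+v},\qquad S:=\sum_kq_ky_k^2,\qquad s_k:=\frac{q_ky_k^2}{S}.$$
Then $x_k=vy_k$, $\sum_kq_ky_k=1$, $S\ge1$ and $\sum_ks_k=1$.

### 2.3 Social cost

The social cost is the true expected cost per node,
$$C(u):=\sum_kP(k)(x_k+a_ku_k)=\sum_kP(k)x_k+c\mu\sum_kq_ku_k.$$
Let $\mathrm{OPT}:=\min_{u\ge0}C(u)$. When a DBE exists, $\mathrm{PoA}(P,c)$ and $\mathrm{PoS}(P,c)$ are the largest and smallest values of $C/\mathrm{OPT}$ over all DBEs. We define
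$$\Pi(P):=\sup\{\mathrm{PoS}(P,c):\text{a DBE exists at cost }c\},\qquad \Pi_D:=\sup_{P:\,\bar d\le D}\Pi(P).$$
Our benchmark is $u\equiv1$, the familiar policy of curing in proportion to degree (see Borgs et al., 2010).

**Lemma 1.** *Every profile satisfies $C(u)\ge c\mu(1-v)$, and*
$$\sum_kP(k)\min\{1,a_k\}\le\mathrm{OPT}\le c\mu.$$
*At a DBE, for every class $j$,*
$$\frac{q_j}{2y_j}\le\frac{C}{\mathrm{OPT}}\lesssim\max\Big\{1,\max_k\frac{J_k}{a_k}\Big\}.\tag{5}$$

*Proof.* Every profile has $\sum_kq_k/(u_k+v)\le1$. Comparing arithmetic and harmonic means gives
$$\sum_kq_ku_k\ge1-v=\sum_kq_k(1-x_k).$$
This proves the first claim. It also gives $C\ge\sum_kP(k)(x_k+a_k(1-x_k))$, and hence the lower bound on OPT. The profile $u\equiv1$ is critical and costs $c\mu$.

It follows that $C/\mathrm{OPT}\ge\max\{1,q_ju_j\}\ge q_j(u_j+v)/2$. For the right side of (5), combine the lower bound on OPT with $J_k\le1$ and $x_k\lesssim w(x_k)$. ∎

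## 3. Structure of Equilibria

We first bound the cost that a class can secure by deviating.

**Lemma 2.** *At a DBE, $J_k\le w(v/t+1/t^2)+a_kt$ for every class $k$ and every $t>0$.*

*Proof.* Let $\hat u$ be the profile in which class $k$ switches to $t$. For $z\ge v$, let $H(z):=(\sum_iq_i/(\hat u_i+z))^{-1}$. The Cauchy–Schwarz inequality gives $H'\ge1$. Also $H(v)\ge(1+1/t)^{-1}\ge1-1/t$. Thus $H(v+1/t)\ge1$, so the new steady state has $\hat v\le v+1/t$. The claim follows from $\hat x_k\le\hat v/t$. ∎

At an endemic profile, differentiating (4) gives $\partial v/\partial u_k=-s_k$. So $s_k$ measures the influence of class $k$ on the epidemic. For $u_k>0$, we obtain
$$\frac{\partial J_k}{\partial u_k}=a_k-w'(x_k)\,y_k\big(x_k+(1-x_k)s_k\big).\tag{6}$$

**Lemma 3.** *At an endemic DBE, $a_k\ge y_k\,\omega(\max\{x_k,s_k\})$ for every $k$. In particular, $c\bar d\ge\omega(v)$.*

*Proof.* Since $x_k+(1-x_k)s_k\ge\max\{x_k,s_k\}$, the derivative (6) is at most $a_k-y_k\omega(\max\{x_k,s_k\})$. This bound is continuous in $u_k$, including at $u_k=0$. If it were negative, a small increase of $u_k$ would lower $J_k$. For the second claim, take a class with $y_k\ge1$, so that $x_k\ge v$. ∎

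At critical profiles, the reverse inequality rules out all deviations, including large ones.

**Lemma 4.** *If $u$ is critical and $a_k\le y_k\,\omega(s_k)$, then $u_k$ is a best response.*

*Proof.* Raising $u_k$ only adds cost. Suppose class $k$ lowers its rate to $(1-h)u_k$ with $h\in(0,1]$, and mark the new quantities by hats. By convexity of $z\mapsto1/z$,
$$\hat y_i\ge y_i-y_i^2(\hat v+\hat u_i-u_i).$$
Summing with weights $q_i$ gives $1\ge1-S\hat v+hq_ky_k$, that is, $\hat v\ge hq_ky_k/S$. Since $\hat y_i\le y_i$ for $i\ne k$, we have $\hat y_k\ge y_k$. Hence $\hat x_k\ge hs_k$. By (1), $w(\hat x_k)\ge h\omega(s_k)\ge ha_ku_k$, and the last quantity is the saving in curing cost. ∎

**Lemma 5.** *If $\sqrt2\,c\bar d\le\omega(1/(2n))$, then a critical DBE exists and $\mathrm{PoS}(P,c)\le\sqrt2$.*

*Proof.* Let $z_k:=(1+1/(nq_k))^{1/2}$. Then $\sum_kq_kz_k^2=2$, so $Z:=\sum_kq_kz_k\le\sqrt2$. The profile $u_k:=Z/z_k$ is critical, with $u_k\le\sqrt2$ and $s_k=q_kz_k^2/2\ge1/(2n)$. It is a DBE by Lemma 4, and it costs at most $\sqrt2c\mu$. Since $c\bar d\le1$, Lemma 1 gives $\mathrm{OPT}=c\mu$. ∎

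Let $c^*$ be the supremum of the costs at which a critical DBE exists. The following result is our main tool for bounding the best equilibrium from below.

**Proposition 1.** *We have $0<c^*\le1$, and a critical DBE exists at $c=c^*$. For $c\ge c^*$, every DBE satisfies*
$$a_k\ge y_k\,\omega(s_k)\qquad\text{for all }k.\tag{7}$$

*Proof.* Lemma 5 gives $c^*>0$. A critical DBE has $q_k\le u_k\le1/c$ for all $k$, and $u_k\ge1$ for some $k$. Hence $c^*\le1$, and the supremum is attained by compactness and continuity.

Endemic DBEs satisfy (7) by Lemma 3. It remains to consider a critical DBE $u$ at $c=c^*$. Suppose that $a_j<y_j\omega(s_j)$ for some $j$. For $\lambda<1$ close to $1$, set $u_i^\lambda:=\lambda u_i$ for $i\ne j$, and choose $u_j^\lambda\ge u_j$ so that $u^\lambda$ is critical. We show that $u^\lambda$ is a DBE at cost $c^*/\lambda$, which contradicts the definition of $c^*$.

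Since $u^\lambda\to u$ as $\lambda\to1$, class $j$ plays a best response by Lemma 4. Now fix $k\ne j$. Only reductions of its rate need to be considered. Suppose class $k$ cuts its rate by a fraction $h\in(0,1]$ at the original profile $u$, which leads to $\hat u$, $\hat v>0$ and $\hat x_k$. Subtracting $R(u)=1$ from (4) gives
$$F:=\sum_{i\ne j}q_i\Big(\frac1{\hat u_i+\hat v}-\frac1{u_i}\Big)=\frac{q_j\hat v}{u_j(u_j+\hat v)}>0.$$
Make the same fractional cut at $u^\lambda$, and evaluate the left side of (4) at $\lambda\hat v$. Since $R(u^\lambda)=1$, the result exceeds $1$ by
$$\frac F\lambda-\frac{q_j\lambda\hat v}{u_j^\lambda(u_j^\lambda+\lambda\hat v)}\ge\frac F\lambda-F>0.$$
The new root of (4) therefore exceeds $\lambda\hat v$. So class $k$ is infected with probability at least $\lambda\hat v/(\lambda\hat u_k+\lambda\hat v)=\hat x_k$. The saving in curing cost is $hc^*ku_k$ in both games. The cut was unprofitable at $u$, so it is unprofitable at $u^\lambda$. ∎

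## 4. Inefficiency of Equilibria

### 4.1 Inefficiency without probability weighting

For true expectation minimizers, we obtain bounds for each degree distribution. Define
$$A:=\sum_kq_kk^{1/2}\sum_kq_kk^{-1/2},\qquad B:=\sum_kq_kP(k)^{1/3}\sum_kq_kP(k)^{-1/3}.$$
The quantity $A\le\sqrt\kappa$ measures how unequal the degrees are, while $B$ measures how unequal the class sizes are.

**Theorem 1.** *Let $w(x)=x$. For every degree distribution $P$,*
$$B\le\Pi(P)\le1+2A+B.$$
*If $n\ge2$, the DBE at $c=c^*$ is unique and has social cost $c\mu B$.*

*Proof.* If $n=1$, the only player minimizes $C$, and $\Pi(P)=B=1$. Let $n\ge2$. By continuity, (6) with $w'=1$ also gives the right derivative at $u_k=0$ and the left derivative at a critical profile.

*Lower bound.* Consider a DBE at a cost $c\ge c^*$. Since $a_k/q_k=c\mu/P(k)$, inequality (7) reads
$$y_k\le\big(c\mu S/P(k)\big)^{1/3}.\tag{8}$$
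Let $M_r:=\sum_kq_kP(k)^{-r/3}$. Substituting (8) into $\sum_kq_ky_k=1$ and $\sum_kq_ky_k^2=S$ gives
$$1\le(c\mu S)^{1/3}M_1,\qquad S\le(c\mu S)^{2/3}M_2.\tag{9}$$

At a critical DBE, the left derivative $a_k-y_ks_k$ is nonpositive. So (8) and (9) are equalities, and $c^*\mu M_1M_2=1$. At an endemic DBE,
$$a_k\ge y_k\big(x_k+(1-x_k)s_k\big),\quad\text{with equality if }u_k>0.\tag{10}$$
Since $x_k>0$ and $s_k<1$, inequality (8) is then strict. This forces $c\mu M_1M_2>1$, that is, $c>c^*$.

Thus the only DBE at $c^*$ is the critical profile $u_k=M_1P(k)^{1/3}$. It costs $c\mu B\ge B\cdot\mathrm{OPT}$.

*Upper bound.* For $c\le c^*$, the same profile is a DBE by Lemma 4, and it costs $c\mu B$. For $c>c^*$, a DBE exists and is endemic. Multiplying (10) by $u_k$ and using $u_ky_k\le1$ gives $a_ku_k\le x_k+s_k$. Hence
$$C\le2\sum_kP(k)x_k+\sum_kP(k)s_k.$$
By (10), $x_k\le\sqrt{a_kv}$. Averaging with weights $q_k$ gives $\sqrt v\le\sum_kq_k\sqrt{a_k}$, so $\sum_kP(k)x_k\le c\mu A$. By (8) and the first inequality in (9),
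$$\sum_kP(k)s_k\le(c\mu)^{2/3}S^{-1/3}\sum_kq_kP(k)^{1/3}\le c\mu B.$$
For every $c$, we therefore have a DBE with $C\le c\mu(2A+B)$.

Let $u^o$ be optimal, with steady-state values $v^o$ and $x_k^o$. If $v^o>0$, class $k$ can deviate from this DBE to $t=u_k^o/v^o$. Its infection probability is then at most $1/(1+t)=x_k^o$. Hence $v^oC\le\mathrm{OPT}$, which also holds if $v^o=0$. By Lemma 1, $(1-v^o)C\le(2A+B)\mathrm{OPT}$. Adding the two inequalities completes the proof. ∎

**Corollary 1.** *Let $w(x)=x$.*

1. *As $D\to\infty$, $\Pi_D=(2/9+o(1))D^{2/3}$.*
2. *Let $\epsilon\in(0,1/2]$, and let $m\ge1$ and $d\ge m/\epsilon$ be integers. If $P(d)=1-\epsilon$ and $P(d+i)=\epsilon/m$ for $1\le i\le m$, then $\Pi(P)\ge\epsilon^{2/3}m^{1/3}/6$.*
3. *Fix $\gamma>2$, and let $P(k)\propto k^{-\gamma}$ on $\{1,\dots,D\}$. Up to constants depending on $\gamma$, $\Pi(P)$ is of order $D^{2-2\gamma/3}$ if $\gamma<3$, of order $\ln D$ if $\gamma=3$, and of order $1$ if $\gamma>3$.*

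*Proof.* For the first part, $A\le\sqrt D$, so it suffices to maximize
$$B=\sum_kq_k^{4/3}k^{-1/3}\sum_kq_k^{2/3}k^{1/3}.$$
Let $\theta:=\sum_{k\le\sqrt D}q_k$. The first factor is at most $\theta^{4/3}+D^{-1/6}$. By Hölder's inequality, the second is at most $D^{1/3}+(1-\theta)^{2/3}(D(D+1)/2)^{1/3}$. Since $\theta^2(1-\theta)\le4/27$, we get $B\le(2/9+o(1))D^{2/3}$. This is attained asymptotically by $q_1=2/3$ and $q_k\propto k$ for $2\le k\le D$.

For the second part, $q_k\ge P(k)/(1+\epsilon)$ for all $k$. Hence
$$B\ge(1+\epsilon)^{-2}(1-\epsilon)^{4/3}\epsilon^{2/3}m^{1/3}\ge\epsilon^{2/3}m^{1/3}/6.$$

For the third part, $B\asymp\sum_{k\le D}k^{1-2\gamma/3}$ and $A\asymp\sum_{k\le D}k^{3/2-\gamma}\lesssim B$. ∎

In the second part, all but a fraction $\epsilon$ of the nodes have the same degree, and all degrees agree within a factor $1+\epsilon$. The loss is nevertheless unbounded as $m$ grows.

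**Remark 2.** That loss is caused by coordination within classes. Suppose each node instead takes $v>0$ as given and minimizes its own true cost. Then $x_k=\min\{1,\sqrt{a_kv}\}$, the equation $v=\sum_kq_kx_k$ has a unique positive solution, and $a_ku_k\le x_k$. The proof of Theorem 1 bounds the resulting social cost by $(1+2A)\mathrm{OPT}$. This factor is at most $1+2\sqrt{\bar d}$, and it is below $4$ in the second part of Corollary 1. Hayrapetyan et al. (2006) studied such harmful effects of coalitions in congestion games.

### 4.2 Inefficiency under probability weighting

We begin with two examples. In the first, one large class faces many small ones. The small classes have little influence and cure too little, so the large class has to compensate. This is an instance of what Olson (1965) called the exploitation of the great by the small.

**Proposition 2.** *Let $\mathcal D=\{d\}\cup\mathcal H$, where $\mathcal H$ consists of $m$ degrees that exceed $d$ and lie in $[\bar d/2,\bar d]$. Let $q_d=1/2$, and let $q_k=1/(2m)$ for $k\in\mathcal H$. Put*
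$$W:=16\,w(4/m),\qquad Q:=W/\omega(1/(2m)).$$
*Suppose $m$ is large enough that $W<\omega(1/2)$. Then every DBE at a cost $c\in[c^*,2c^*]$ satisfies*
$$y_d\;\omega\!\left(\frac{y_d^2}{2Q^2}\right)\le\frac W\kappa.\tag{11}$$

*Proof.* We first bound $c^*$. Take a critical DBE at $c^*$, and let $k$ maximize $u_k$ over $\mathcal H$. Since $R(u)=1$, we have $u_k\ge1/2$. If class $k$ halves its rate, the new steady state $\hat v$ satisfies
$$\frac{(m-1)q_k\hat v}{u_k(u_k+\hat v)}\le\sum_{i\ne k}\frac{q_i\hat v}{u_i(u_i+\hat v)}=\frac{q_k}{u_k/2+\hat v}-\frac{q_k}{u_k}\le\frac{q_k}{u_k}.$$
Hence $\hat x_k\le2\hat v/(u_k+\hat v)\le2/(m-1)\le4/m$. The deviation saves $a_ku_k/2\ge c^*\bar d/8$ and is unprofitable. So $c^*\bar d\le W/2$.

Now take any DBE at a cost $c\in[c^*,2c^*]$. It satisfies (7), with $a_k\le W$ for all $k$ and $a_d\le W/\kappa$. If $s_d\ge1/2$, then $y_d^2=2s_dS\ge1$, and (7) gives $W\ge\omega(1/2)$, a contradiction. So some $k\in\mathcal H$ has $s_k\ge1/(2m)=q_k$. For this class $y_k^2\ge S$, and (7) gives $y_k\le Q$. Therefore $s_d\ge y_d^2/(2Q^2)$, and (7) for class $d$ yields (11). ∎

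In the second example, high degree nodes find curing too expensive and form a reservoir of infection.

**Proposition 3.** *Let $w$ have index $\rho$. Let $\mathcal D=\{1,K\}$ and $q_1=q_K=1/2$. There are constants $M,c_0>0$ such that, if $c\le c_0$ and $cK\ge M$, then a DBE exists and $\mathrm{PoS}(P,c)\gtrsim c^{-1/(1+\rho)}$.*

*Proof.* Choose $M\ge4$ so that $w$ is convex on $[1-2/M,1]$. Choose $T\ge2$ so that $xw'(x)$ is nondecreasing on $(0,1/T]$.

Every best response of class $K$ lies in $[0,1/M]$. For such $u_K$ the profile is endemic, and $y_K\le2$ gives
$$v\ge1/2-u_K\ge1/4,\qquad x_K=1-u_Ky_K\ge1-2/M.$$
Since $x_K$ is convex in $u_K$, the cost $J_K$ is convex in $u_K$ on $[0,1/M]$.

Fix $u_K=b\in[0,1/M]$. Choosing $u_1=c^{-1/2}$ costs class $1$ at most $w(\sqrt c)+\sqrt c$, while any $u_1\le T$ costs at least $w(1/(4T+1))$. For small $c_0$, all its best responses thus lie in $[T,1/c]$. On this interval, $y:=y_1\le1/2$ and $x_1\le1/T$. From (4),
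$$v=\frac1{2-y}-b,\qquad u_1=\frac1y-v,\qquad x_1=yv.$$
So $u_1$ decreases and $x_1$ increases with $y$, and
$$y\frac{dJ_1}{dy}=x_1w'(x_1)\left[1+\frac y{(2-y)(1-b(2-y))}\right]-c\left[\frac1y+\frac y{(2-y)^2}\right].$$
The first bracket increases with $y$ because $b\le1/4$. The second decreases because $y\le1/2$. The right side is therefore increasing, so $J_1$ is quasiconvex in $u_1$ on $[T,1/c]$.

A game on compact intervals has a pure equilibrium if each cost is continuous and is quasiconvex in the player's own strategy (Debreu, 1952). Apply this on $[T,1/c]\times[0,1/M]$. The resulting profile is a DBE, since the unrestricted best responses lie in this box.

Finally, every DBE has $v\ge1/4$. By Lemma 3 and (2), $c\ge y_1\omega(y_1/4)\gtrsim y_1^{1+\rho}$. The bound follows from (5). ∎

We now bound the price of anarchy.

**Theorem 2.** *Let $w$ have index $\rho$. Whenever a DBE exists,*
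$$\mathrm{PoA}(P,c)\lesssim1+\min\Big\{\kappa,\frac1{c\underline d}\Big\}^{1/(1+\rho)}+(c\underline d)^{-1/(1+2\rho)}.\tag{12}$$
*Both exponents are sharp, in the following sense.*

1. *For fixed $P$ with $n\ge2$, $\mathrm{PoA}(P,c)\asymp c^{-1/(1+2\rho)}$ as $c\to0$, with constants that also depend on $P$.*
2. *For $c\le1$, the suprema of $\mathrm{PoA}(P,c)$ and $\mathrm{PoS}(P,c)$ over all $P$ that admit a DBE are both of order $c^{-1/(1+\rho)}$.*

*Proof.* At a DBE, apply Lemma 2 with
$$t:=(v^\rho/a_k)^{1/(1+\rho)}+a_k^{-1/(1+2\rho)}.$$
Both $(v/t)^\rho$ and $t^{-2\rho}$ are at most $a_kt$, so $J_k/a_k\lesssim t$. By Lemma 3 and (2), $v^\rho\lesssim\min\{1,c\bar d\}$. Now (5) gives (12), and with it the upper bounds in both parts.

For the first part, fix a class $j$ and a number $t\ge1$. Set $u_j=t$, and set $u_k=(1-q_j)/(1-q_j/t)\in[1-q_j,1]$ for $k\ne j$. This profile is critical. With constants depending on $P$, it has $s_j\gtrsim t^{-2}$, and $s_k\gtrsim1$ for $k\ne j$. Take $t=\eta c^{-1/(1+2\rho)}$ with $\eta>0$ a small constant. By Lemma 4 and (2), the profile is a DBE for all small $c$. It has $C/\mathrm{OPT}\ge q_jt$.

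For the second part, use Proposition 3 with $K=\lceil M/c\rceil$ when $c\le c_0$. When $c_0<c\le1$, use any regular network. It has a DBE, and its ratio is at least $1$. ∎

Thus the worst equilibrium becomes arbitrarily inefficient on every non-regular network as $c\to0$. The best equilibrium admits a bound that does not depend on $c$.

**Theorem 3.** *Let $w$ have index $\rho$, and let $N,K\ge2$ be integers. Then*
$$\sup_{P:\ n\le N,\ \kappa\le K}\Pi(P)\asymp K^{1/(1+\rho)}+(KN^\rho)^{1/(1+2\rho)}.\tag{13}$$
*Furthermore, $\Pi_D\asymp D^{(1+\rho)/(1+2\rho)}$.*

*Proof.* If the hypothesis of Lemma 5 holds, then $\mathrm{PoS}\le\sqrt2$. Otherwise, (2) gives $c\underline d\gtrsim1/(\kappa n^\rho)$, and (12) gives the upper bound in (13). Taking $N=K=D$ bounds $\Pi_D$, because $1/(1+\rho)\le(1+\rho)/(1+2\rho)$.

For the lower bounds, note that $\Pi(P)\ge1$, which covers bounded values of the claimed bounds. For large $K$, Proposition 3 with $c=M/K$ gives the first term of (13). When $N$ is bounded, that term dominates the second up to a constant.

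For large $N$, we use Proposition 2 at $c=c^*$, where a DBE exists by Proposition 1. By (2), $W\lesssim m^{-\rho}$ and $Q\lesssim1$. So (11) gives $y_d^{1+2\rho}\lesssim1/(\kappa m^\rho)$ at every DBE, and (5) gives
$$\mathrm{PoS}(P,c^*)\gtrsim(\kappa m^\rho)^{1/(1+2\rho)}.$$
Let $\mathcal H=\{\bar d-m+1,\dots,\bar d\}$. The choice $m=d=N-1$ and $\bar d=Km$ gives the second term of (13). The choice $d=1$, $\bar d=D$ and $m=\lfloor D/2\rfloor$ gives the lower bound on $\Pi_D$. ∎

**Discussion.** The first term of (13) already appears with two classes. The second is unbounded even when all degrees lie within a factor $2$. The exponent of $D$ rises from $2/3$ towards $1$ as $\rho$ decreases, so stronger overweighting of small probabilities weakens the guarantee.

The proof shows that every DBE in the example of Proposition 2 is inefficient throughout $c\in[c^*,2c^*]$. Under nonlinear weighting, we have established existence in this interval only at $c^*$. Large losses also require cheap curing: for $c\ge1$, Lemma 1 gives $\mathrm{OPT}\ge1$, while every DBE has $C\le2$.

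### 4.3 Prelec weighting functions

Prelec functions tend to zero more slowly than any power, and the loss becomes almost linear in the maximum degree.

**Theorem 4.** *Let $w$ be the Prelec function with a fixed parameter $\alpha\in(0,1)$. As $D\to\infty$,*
$$\Pi_D=D\exp\big(-(2^\alpha-1+o(1))(\ln D)^\alpha\big).$$

*Proof.* Write $\Lambda:=\ln D$ and $\sigma:=2^\alpha-1\in(0,1)$.

*Lower bound.* By (3), if $s=D^{-r+o(1)}$ with $r>0$ fixed, then $w(s)$ and $\omega(s)$ both equal $\exp(-(r^\alpha+o(1))\Lambda^\alpha)$. Apply Proposition 2 with $d=1$, $\bar d=D$, $m=\lfloor D/2\rfloor$ and $c=c^*$. Then $W=\exp(-(1+o(1))\Lambda^\alpha)$ and $Q=D^{o(1)}$. At every DBE, either $1/y_1\ge D$, or (11) gives
$$\frac1{y_1}\ge\frac DW\,\omega\!\left(\frac1{2D^2Q^2}\right)=D\exp\big(-(\sigma+o(1))\Lambda^\alpha\big).$$
The lower bound follows from (5).

*Upper bound.* By Lemma 5, we may assume that $\sqrt2cD\ge\omega(1/(2D))$. Take any DBE, and let $z:=\max\{v,1/(2D)\}$. This assumption, Lemma 3 and (3) give
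$$cD\gtrsim\omega(z)\gtrsim w(z)/\Lambda.$$
Let $t:=De^{-\Lambda^\alpha}$ and $\Lambda':=\Lambda-2\Lambda^\alpha-\ln3$, which is positive for large $D$. Then
$$v/t+1/t^2\le3Dz/t^2=ze^{-\Lambda'}.$$
Put $\tau:=\ln(1/z)\in[0,\ln(2D)]$. The difference $(\tau+\Lambda')^\alpha-\tau^\alpha$ decreases in $\tau$, so it is at least $(\sigma+o(1))\Lambda^\alpha$, uniformly in $z$. Lemma 2 and $a_k\ge c$ now give
$$\frac{J_k}{a_k}\lesssim t+D\Lambda\,\frac{w(ze^{-\Lambda'})}{w(z)}\le D\exp\big(-(\sigma+o(1))\Lambda^\alpha\big),$$
where the last step uses $\sigma<1$. The upper bound follows from (5). ∎

## 5. Conclusion

For a common per-unit curing cost, we determined the best efficiency guarantee that an existence theorem for degree based equilibria can offer in terms of the maximum degree $D$. It is asymptotic to $\frac29D^{2/3}$ for true expectation minimizers, of order $D^{(1+\rho)/(1+2\rho)}$ for weighting functions of index $\rho$, and $D^{1-o(1)}$ for Prelec functions. In each case, the lower bound comes from one large class that compensates for many small ones. We have not treated degree-dependent costs, and an analogue of Theorem 1 for individual degree distributions under nonlinear weighting remains open.
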